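\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Part}{\mathcal P}
\newcommand{\U}{\mathsf U}
\newcommand{\eps}{\varepsilon}
\newcommand{\ealg}{e_{\mathrm{alg}}}
\title{Algorithmic Ground States of Deep Neural Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random multilayer perceptron defines an energy landscape over its inputs. Winer and Hanin used the replica method to describe its low-lying inputs. We ask which of them can be found. Take Gaussian weights, a Lipschitz activation, any fixed depth, and widths (the input included) proportional to $N\to\infty$. Call an algorithm stable if its output is insensitive to noise of relative variance of order $1/N$ in the hidden weights. We determine exactly which layer-by-layer distributions of preactivations stable algorithms can produce, and hence the lowest energy they can reach. The answer is a forward-backward system with one neuron per layer, and message passing attains it to any accuracy. We then estimate this threshold for $\tanh$ and $\sin$ networks with gain above one, hidden width $N$, and inputs on the variance-preserving sphere in dimension $\alpha N$, $\alpha\le1$. At depth $L$ the ground state energy is of order $-N\min(1,\sqrt{\alpha L})$, while the best stable algorithms reach order $-N\sqrt\alpha$. The constants depend on neither $L$ nor $\alpha$.
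\end{abstract}

\section{Introduction}

Once its weights are drawn and frozen, a neural network is a random function $H(x)$ of a high-dimensional input. Winer and Hanin \cite{WH} proposed to study this function as a disordered Hamiltonian, and used replicas to describe the inputs at which it is extensively negative. There are two things one might want to know about such inputs:
\begin{itemize}
\item[(i)] \textbf{Which ones exist.} This is a question about the Gibbs measure, and it is the subject of \cite{WH}.
\item[(ii)] \textbf{Which ones can be found.} The two applications that motivate \cite{WH}, adversarial examples and feature maximization, both consist of running an optimizer on the input. In a glassy landscape the result need not resemble a Gibbs sample at any temperature.
\end{itemize}
This article is about (ii). We ask the following
\begin{equation}\label{eq:Q}
\text{\underline{Question}:\quad \textit{Into which internal states can an algorithm drive a deep random network?}}
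\end{equation}
We answer it for \emph{stable} algorithms, whose output barely moves when the hidden weights receive noise of relative variance of order $1/N$. No bound on running time is imposed. The class contains Lipschitz algorithms and polynomials of degree $o(N)$, but not every polynomial-time algorithm.

For one random layer and Lipschitz algorithms, Question \eqref{eq:Q} was recently answered by Huang, Sellke and Sun \cite{HSS}. Their theorem cannot simply be applied layer by layer. The input to a later layer ranges over a random set cut out by the earlier ones. Moreover, the distribution of a layer's activations does not say how much freedom is left for steering the next layer. The main task is to find the order parameter that carries this freedom through the network. Informally, our results are as follows.

\begin{itemize}
\item \textbf{An exact answer at every depth} (Theorem \ref{thm:main}). Take Gaussian weights, a Lipschitz activation, fixed depth and proportional widths. The preactivation distributions reachable by stable algorithms are, up to closure, those of a system we call a \emph{causal zipper}. It has one neuron per layer, a Gaussian field passed forward and a Gaussian field passed backward. Apart from conditions on the sizes of the fields, the one constraint is that no field becomes known faster than its source.

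\item \textbf{An optimal algorithm} (Theorem \ref{thm:main}). Every causal zipper is realized to any accuracy by a bounded number of multiplications by the weight matrices and their transposes. This gives a variational formula for the lowest energy available to stable algorithms.

\item \textbf{Depth creates minima that stable algorithms cannot find} (Theorem \ref{thm:gap}). Take $\tanh$ or $\sin$ activations with gain above one, $L$ hidden layers of width $N$, and inputs on the variance-preserving sphere in dimension $\alpha N$, $\alpha\le1$. As $N\to\infty$, with constants independent of $L$ and $\alpha$,
\[
-\frac1N\min_x H(x)\asymp\min\big(1,\sqrt{\alpha L}\big),\qquad
\text{best stable value of }-\frac HN\asymp\sqrt\alpha .
\]
Stable feature maximization therefore misses the optimum by a factor of order $\min(\sqrt L,\alpha^{-1/2})$. The estimate includes depths $L\gg1/\alpha$, at which an optimal input changes the last layer's statistics by order one.
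\end{itemize}

\section{Related Literature}

The article \cite{WH} solves its saddle point equations by alternating forward and backward sweeps, which it calls the zipper method. We borrow the name, but use none of its replica computations. For a single layer, the free energy of perceptron models is now known rigorously \cite{OAI,CM}. Work on adversarial examples at initialization, such as \cite{BBC}, concerns changes of $H$ of order $\sqrt N$, whereas we study changes of order $N$. The chaotic regime of Theorem \ref{thm:gap} is that of Poole et al.\ \cite{Poole}.

The incremental algorithms for mean-field spin glasses are due to Subag \cite{Sub21}, Montanari \cite{Mon} and El Alaoui, Montanari and Sellke \cite{AMS}. Huang and Sellke \cite{HS1,HS2} proved matching bounds for Lipschitz algorithms with a branching form of the overlap gap property \cite{GS}. Montanari and Subag \cite{MS} did the same for random polynomial equations. The closest work to ours is \cite{HSS}, which characterizes by a stochastic control problem the laws of $Wx$ reachable by Lipschitz algorithms, for one Gaussian matrix $W$ and $x$ on the sphere or cube. Montanari and Zhou \cite{MZ24,MZ26} analyze message passing in related one-matrix problems. We know of no earlier exact threshold for a composition of nonlinear layers at proportional width.

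Several ideas in our proofs come from these papers. Following the outputs along a tree of correlated instances is from \cite{HS1,HSS}. Obtaining uniform estimates from many nearly orthogonal copies is Subag's idea \cite{Sub24}, used in this context in \cite{HS2,HSS}. Forcing success and stability along a chain of instances at a probability cost $e^{-o(N)}$ is from \cite{HS3}. Our algorithm is an incremental relative of multi-layer approximate message passing \cite{MKMZ}. Beyond textbook Gaussian estimates \cite{Ver}, the two outside results we use are Gordon's inequality \cite{Gor} and Yang's master theorem \cite{Yang}. Both are stated where needed.

\subsection*{Plan for the Rest of the Paper}

Section \ref{sec:setup} gives the definitions, works out the deep linear example, and states the theorems. Section \ref{sec:alg} turns zippers into algorithms, and Section \ref{sec:hard} turns algorithms into zippers. Section \ref{sec:chaos} treats deep chaotic networks. Two technical lemmas are proved in the appendices.

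\section{Causal Zippers and Multilayer Perceptrons}\label{sec:setup}

\subsection{Defining the Network and the Algorithms}

Fix $L\ge1$ and a Lipschitz function $\sigma$. The widths satisfy $N_\ell/N\to\alpha_\ell\in(0,\infty)$ for $0\le\ell\le L$, and we put $\chi_\ell=\alpha_\ell/\alpha_{\ell-1}$. The network is
\[
h^0=x,\qquad z^\ell=W^\ell h^{\ell-1},\qquad h^\ell=\sigma(z^\ell),\qquad H(x)=\sum_{i=1}^{N_L}a_ih^L_i .
\]
All weights are independent, with $W^\ell_{ij}\sim\mathcal N(0,1/N_{\ell-1})$ and $a_i\sim\mathcal N(0,1)$.

For $u,v\in\R^n$ we write $\langle u,v\rangle=u\cdot v/n$ and $|u|^2=\langle u,u\rangle$, and operator norms refer to these norms. For a random variable, $\|\cdot\|$ is the $L^2$ norm. Let $G$ be the standard Gaussian vector of all $\sqrt{N_{\ell-1}}W^\ell_{ij}$, and let $\gamma$ be its law. With $\tilde G$ an independent copy, set
\[
G^{[\tau]}=e^{-\tau}G+\sqrt{1-e^{-2\tau}}\,\tilde G ,
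\]
and let $P_\tau(G,\cdot)$ be the conditional law of $G^{[\tau]}$.

\begin{definition}
An \emph{algorithm} is a sequence of measurable maps $x=\mathcal A(G,a,\mathsf s)$, where $\mathsf s$ is an independent seed and $|x|$ is bounded by a constant. It is \emph{stable} if
$|\mathcal A(G,a,\mathsf s)-\mathcal A(G^{[1/N]},a,\mathsf s)|\to0$ in probability.
\end{definition}

By the Hermite expansion, the mean square of this difference is at most $2K^2/N$ if $G\mapsto x$ is $K$-Lipschitz in the Euclidean norms. It is at most $2D\,\E|x|^2/N$ if $x$ is a polynomial of degree $D$ in $G$. So $o(\sqrt N)$-Lipschitz maps, and polynomials of degree $o(N)$ with $\E|x|^2=O(1)$, are stable after projection onto a ball.

The \emph{profile} $\mu(x)$ of an input is the list of the empirical laws of $x_i$, of $z^\ell_i$ for $1\le\ell<L$, and of the pairs $(z^L_i,a_i)$. The distance between two profiles is the largest of the $L+1$ Wasserstein-2 distances. The energy $H/N_L$ and the norms $|h^\ell|$ are Lipschitz functions of the profile on bounded sets.

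\subsection{The Causal Zipper}

Give each layer $0\le\ell\le L$ its own probability space, with a filtration $(\F_t)_{0\le t\le T}$ and a standard two-dimensional $(\F_t)$-Brownian motion $(B,\hat B)$. The layers share only the clock, and $T$ is arbitrary. For $U\in L^2(\F_T)$ write
\[
U_t=\E[U\mid\F_t],\qquad V_t(U)=\|U-U_t\|^2 .
\]
Thus $V_t(U)$ is the variance still unresolved at time $t$. A Wiener integral is a stochastic integral with deterministic integrand.

\begin{definition}
A \emph{causal zipper} consists of a variable $X^0\in L^2(\F_T)$ in layer $0$, an $\F_0$-measurable $A\sim\mathcal N(0,1)$ in layer $L$, and, in each layer $\ell\ge1$, variables
\[
Z^\ell=\xi^\ell+Y^\ell,\qquad X^\ell=\sigma(Z^\ell),
\]
where $\xi^\ell$ is a Wiener integral of $B$ and $Y^\ell\in L^2(\F_T)$. Let $\eta^\ell$ be the orthogonal projection of $X^\ell$ onto the Wiener integrals of $\hat B$. We require, for $1\le\ell\le L$ and all $t$,
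\begin{align}
\|\xi^\ell\|^2&=\|X^{\ell-1}\|^2, & V_t(\xi^\ell)&\ge V_t(X^{\ell-1}),\tag{F}\label{F}\\
\|\eta^{\ell-1}\|^2&\ge\chi_\ell\|Y^\ell\|^2, & V_t(\eta^{\ell-1})&\ge\chi_\ell V_t(Y^\ell).\tag{B}\label{B}
\end{align}
Its \emph{profile} is the list of the laws of $X^0$, of $Z^\ell$ for $1\le\ell<L$, and of $(Z^L,A)$.
\end{definition}

In words, $\xi^\ell$ is the field a neuron would receive if the input had been chosen without looking at its weights, and $Y^\ell$ is the displacement that the algorithm adds. The displacement is paid for by aligning the previous layer with a back-propagated field $\eta^{\ell-1}$. The conditions on the right say that each field stays at least as uncertain as its source.

\subsection{Warmup: Deep Linear Networks}

Let $\sigma(z)=z$ and $\beta>0$. Put $Y^L=-\beta A$. For $\ell<L$ let $\eta^\ell$ be a Wiener integral of $\hat B$ with variance $\beta^2\alpha_L/\alpha_\ell$. Set $Y^\ell=\eta^\ell$ for $1\le\ell<L$, and $X^0=\zeta+\eta^0$ with $\zeta\sim\mathcal N(0,1)$ known at time $0$. Reveal the fields during consecutive time intervals, in the order
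\[
\eta^{L-1},\dots,\eta^0,\ \xi^1,\dots,\xi^L .
\]
Each field starts to be revealed only when its source is fully known, so this is a causal zipper. It has
\[
\|X^\ell\|^2=1+\beta^2\sum_{j\le\ell}\frac{\alpha_L}{\alpha_j},\qquad \E[AX^L]=-\beta .
\]
These are the self-overlaps and the energy found in \cite{WH} at inverse temperature $\beta$. Here one backward pass and one forward pass suffice. In general the passes must be interleaved.

\subsection{The Main Theorems}

\begin{theorem}\label{thm:main}
Fix $L$, a Lipschitz activation, and $\alpha_0,\dots,\alpha_L>0$. Let $\mathcal K$ be the set of profiles of causal zippers.
\begin{enumerate}
\item[(a)] For every stable algorithm, $\operatorname{dist}(\mu(x),\mathcal K)\to0$ in probability.
\item[(b)] For every $\mu\in\mathcal K$ and $\eps>0$, some stable algorithm has $\operatorname{dist}(\mu(x),\mu)\le\eps$ with probability tending to one. It uses a bounded number of coordinatewise maps and of multiplications by the $W^\ell$ and their transposes, followed by a rescaling.
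\item[(c)] For $q>0$ let
\begin{equation}\label{eq:ealg}
\ealg(q)=\sup\big\{-\E[AX^L]:\ \text{causal zippers with }\|X^0\|^2=q\big\}.
\end{equation}
Consider stable algorithms with $|x|^2=q$, and let $\eps>0$. With probability tending to one, each of them has $-H(x)/N_L\le\ealg(q)+\eps$, and one of them has $-H(x)/N_L\ge\ealg(q)-\eps$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:gap}
Let $\sigma(z)=\tanh(\omega z)$ or $\sin(\omega z)$ with $\omega>1$. Let $q_*$ be the positive solution of $q=\E\sigma(\sqrt q\,g)^2$, where $g\sim\mathcal N(0,1)$. There are $c,C>0$, depending only on $\sigma$, such that the following holds for every $L\ge1$ and $\alpha\in(0,1]$. If $N_1=\dots=N_L=N$ and $N_0/N\to\alpha$, then
\[
c\sqrt\alpha\le\ealg(q_*)\le C\sqrt\alpha ,
\]
whereas, with probability tending to one as $N\to\infty$,
\[
c\min\big(1,\sqrt{\alpha L}\big)\le-\frac1N\min_{|x|^2=q_*}H(x)\le C\min\big(1,\sqrt{\alpha L}\big).
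\]
\end{theorem}

\section{From Zippers to Algorithms}\label{sec:alg}

In this section we prove Theorem \ref{thm:main}(b) and the existence half of (c).

\subsection{State Evolution}

We use the following case of \cite[Theorem 2.10, Remark 2.12 and Appendix F]{Yang}. Consider a fixed finite program that starts from vectors with iid Gaussian entries, and applies coordinatewise Lipschitz maps and multiplications by the $W^\ell$ and their transposes. Each vector $u$ has an associated random variable $[u]$, and coordinatewise maps act on these variables in the obvious way. In each layer, the joint empirical law of the vectors converges in Wasserstein-2 distance to the joint law of their variables. For $W=W^\ell$,
\[
[Wu]=\U u+\sum_v\beta_v[v],\qquad [W^{\mathsf T}v]=\hat\U v+\sum_u\hat\beta_u[u],
\]
where the sums run over the vectors already multiplied by $W^{\mathsf T}$ and by $W$ respectively. The families $(\U u)$ and $(\hat\U v)$ of all the matrices, and the initial variables, are mutually independent centered Gaussian families, with
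\[
\E[\U u\,\U u']=\E\big[[u][u']\big],\qquad \E[\hat\U v\,\hat\U v']=\chi_\ell\,\E\big[[v][v']\big].
\]
The coefficients are deterministic, and $\sum_v\beta_v\hat\U v$ is the orthogonal projection of $[u]$ onto the span of the $\hat\U v$.

By subtracting the sums, a program can compute vectors whose variables are $\U u$ and $\hat\U v$. From now on we give a vector and its variable the same name.

\subsection{Discretizing the Zipper}

Fix a causal zipper and $\eps\in(0,1)$. We first discard the unused part of each backward field. By \eqref{B} and continuity there is a time $s_\ell$ with $V_{s_\ell}(\eta^{\ell-1})=\chi_\ell\|Y^\ell\|^2$. Put $\bar\eta^{\ell-1}=\eta^{\ell-1}-\eta^{\ell-1}_{s_\ell}$. Then \eqref{F} and \eqref{B} give
\[
\|\xi^\ell_t\|^2\le\|X^{\ell-1}_t\|^2,\qquad \|\bar\eta^{\ell-1}_t\|^2\le\chi_\ell\|Y^\ell_t\|^2,
\]
with equality at $t=T$. Set $\xi^0=Y^0=\bar\eta^L=0$.

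Choose a grid $0=t_0<\dots<t_m=T$, containing every $s_\ell$, on which all increments of the $\xi^\ell_t$ and $\bar\eta^\ell_t$ have variance at most $\eps$. In each layer let $\Gamma_j=(\Delta_j\xi,\Delta_j\bar\eta)$ be the $j$th pair of increments. The projection of $X$ onto the span of the $\Delta_j\bar\eta$ is $\bar\eta$.

Since $\Gamma_j$ is independent of $\F_{t_{j-1}}$, successive conditional sampling realizes $(X_{t_j},Y_{t_j})$ as a function of $\Gamma_0,\dots,\Gamma_j$. Here $\Gamma_0$ is an independent finite-dimensional Gaussian vector, which in layer $L$ has $A$ as a coordinate. For the rest of this section, a subscript $j$ denotes conditional expectation given $\Gamma_0,\dots,\Gamma_j$. This change of filtration can only increase $\|X_j\|$ and $\|Y_j\|$.

Now approximate $X^0$ and the $Y^\ell$ in $L^2$ by Lipschitz functions of $\Gamma_0,\dots,\Gamma_m$, and recompute $Z^\ell$ and $X^\ell$. All $X_j$ and $Y_j$ are then Lipschitz. If the approximation is fine enough, we have
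\begin{equation}\label{eq:lag}
\|\xi^\ell_j\|^2\le2\eps+\|X^{\ell-1}_{j-1}\|^2,\qquad
\|\bar\eta^{\ell-1}_j\|^2\le2\eps+\chi_\ell\|Y^\ell_{j-1}\|^2 .
\end{equation}
In addition, the profile, the two equalities at time $T$, and the projection of $X$ have each changed by at most $\eps$.

\subsection{Running the Zipper}

Draw the vectors $\Gamma_0$ from the seed, using the readout $a$ for $A$. Suppose that in every layer we have vectors $\Gamma_0,\dots,\Gamma_{j-1}$ with the correct limiting law. Compute $X_{j-1}$ and $Y_{j-1}$ in every layer, and then $\U X^{\ell-1}_{j-1}$ and $\hat\U Y^\ell_{j-1}$.

The $X^{\ell-1}_i$ form a martingale, so the $\U X^{\ell-1}_i$ have independent increments. Take an auxiliary $\mathsf b(2\eps)\sim\mathcal N(0,2\eps)$ from the seed. Then
\[
\mathsf b\big(2\eps+\|X^{\ell-1}_i\|^2\big):=\mathsf b(2\eps)+\U X^{\ell-1}_i,\qquad i<j,
\]
are values of a Brownian motion $\mathsf b$. By \eqref{eq:lag}, the time $\|\xi^\ell_j\|^2$ lies in the range already covered. Fill in the value of $\mathsf b$ at that time by a Brownian bridge, using one more Gaussian vector from the seed, and call it $\xi^\ell_j$. In the same way, build a Brownian motion $\hat{\mathsf b}$ from the $\hat\U Y^\ell_i$ and read off $\bar\eta^{\ell-1}_j$. In each layer $\mathsf b$, $\hat{\mathsf b}$ and $\Gamma_0$ are independent, so $\Gamma_0,\dots,\Gamma_j$ again have the correct law. After $m$ rounds, output $x=X^0$.

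It remains to check that the simulated preactivations are close to the true ones. Append the products $(W^\ell)^{\mathsf T}Y^\ell$ to the program, and then the products $W^\ell X^{\ell-1}$. Comparing times on $\mathsf b$ and $\hat{\mathsf b}$ gives
\[
\|\U X^{\ell-1}-\xi^\ell\|+\|\hat\U Y^\ell-\bar\eta^{\ell-1}\|=O(\sqrt\eps).
\]
A linear functional of $\hat{\mathsf b}$ that is orthogonal to all $\Delta_j\bar\eta^{\ell-1}$ is independent of $X^{\ell-1}$. So the projection of $X^{\ell-1}$ onto the linear span of $\hat{\mathsf b}$ is within $\eps$ of $\bar\eta^{\ell-1}$, and hence within $O(\sqrt\eps)$ of $\hat\U Y^\ell$. The same then holds for its projection onto the smaller span of the $\hat\U Y^\ell_j$, which contains $\hat\U Y^\ell$. Since $\hat\U$ is a multiple of an isometry, the correction term in $W^\ell X^{\ell-1}$ is within $O(\sqrt\eps)$ of $Y^\ell$. Therefore
\[
\|W^\ell X^{\ell-1}-Z^\ell\|=O(\sqrt\eps).
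\]
With high probability the operator norms of the $W^\ell$ are bounded. Induction on $\ell$ then gives $|z^\ell(x)-Z^\ell|=O(\sqrt\eps)$.

With high probability the output is also Lipschitz in the weight matrices for the operator norm, and noise of time $1/N$ moves these matrices by $O(N^{-1/2})$. The algorithm is therefore stable after projection onto a large ball, or onto the sphere $|x|^2=q$. This proves (b) and the existence half of (c).\qed

\section{From Algorithms to Zippers}\label{sec:hard}

The rest of Theorem \ref{thm:main} follows from the next statement. For (a), apply it to the event $\{\operatorname{dist}(\mu(x),\mathcal K)>\eps\}$. For (c), apply it to $\{-H(x)/N_L>\ealg(q)+\eps\}$.

\begin{proposition}\label{prop:hard}
Fix a stable algorithm and $\eps_0>0$. Let $\mathcal E_N$ be events whose probabilities are bounded below along a subsequence. For large $N$ in this subsequence, $\mathcal E_N$ contains a point $(G,a,\mathsf s)$ at which $\mu(x)$ is within $\eps_0$ of the profile of a causal zipper with $\|X^0\|=|x|$.
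\end{proposition}

Our plan is to write the activations as a sum of small, nearly orthogonal steps. Gordon's inequality attaches forward and backward Gaussians to each step, and these become the increments of $B$ and $\hat B$.

\subsection{Two Tools}

The first tool supplies the steps. It is proved in Appendix \ref{app:tree}.

\begin{lemma}\label{lem:tree}
Let $R,p_*>0$ and $0<\eps<1$, and put $k_0=1+5R^2/\eps^2$. For every small enough $\delta>0$ there is $C_\delta=C(R,p_*,\eps,\delta)$ with the following property. Let $f$ be a measurable map from a set $S$ of weights to the ball of radius $R$ in a Euclidean space. Suppose that for some $0<\tau_*\le1$,
\begin{equation}\label{eq:start}
\P\big(G,G^{[\tau_*]}\in S,\ |f(G)-f(G^{[\tau_*]})|\le\eps\big)\ge p_* .
\end{equation}
Then there exist $1\le k\le k_0$, positive times $\tau_1,\dots,\tau_k$ with $\tau_1\ge1/\eps$, sets $S_0,\dots,S_k\subset S$, maps $f_j$ on $S_j$ with $|f_j|\le R+1$ and $f_k=f$, and Markov kernels $K_j$ from $S_{j-1}$ to $S_j$, such that with $\Lambda=C_\delta/\tau_*$:
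\begin{enumerate}
\item[(i)] $\gamma(S_0)\ge e^{-\Lambda}$ and $K_j(G,\cdot)\le e^\Lambda P_{\tau_j}(G,\cdot)$.
\item[(ii)] For $G\in S_{j-1}$ and $G'\sim K_j(G,\cdot)$, the step $u=f_j(G')-f_{j-1}(G)$ has $|u|\le\eps$. Moreover, $\P(|\langle u,e\rangle|>\delta)\le2\delta$ for every unit vector $e$.
\end{enumerate}
\end{lemma}

The second tool supplies the Gaussians. A \emph{configuration} is a family of vectors $u^\ell_b\in\R^{N_{\ell-1}}$ and $v^\ell_b\in\R^{N_\ell}$, indexed by $1\le\ell\le L$ and $b\in\{1,2\}$. A \emph{labeling} $\Part$ is a partition of the neurons of each layer into classes. A \emph{$\Part$-coupling} specifies, in each layer, a joint law of a uniform neuron $I$ and a standard Gaussian vector $\Gamma=(g_1,g_2,\hat g_1,\hat g_2)$ that is independent of the class of $I$. The \emph{defect} of a configuration is
\begin{equation}\label{eq:defect}
D_\Part(u,v)=\inf_{\Part\text{-couplings}}\ \max_{\ell,b}\Big(\sqrt{\chi_\ell}\,\big\|v^\ell_b(I)-|u^\ell_b|\,g_b\big\|-\E\big[u^\ell_b(I)\,\hat g_b\big]\Big)_+ .
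\end{equation}
The first term is computed in layer $\ell$ and the second in layer $\ell-1$. The defect is Lipschitz in $(u,v)$, with a constant depending only on the $\chi_\ell$. The next lemma is proved in Appendix \ref{app:gordon}.

\begin{lemma}\label{lem:gordon}
Fix $R,\theta>0$ and a family of $e^{O(N)}$ labelings, whose numbers of classes are uniformly $o(N)$. There is $m$ such that the following holds for large $N$, with probability at least $1-e^{-N}$ over independent copies $W,\tilde W_1,\dots,\tilde W_m$ of the hidden weights. Suppose that $m$ configurations, indexed by $r$, satisfy
\[
|u^\ell_{b,r}|\le R+1,\quad |\langle u^\ell_{1,r},u^\ell_{1,r'}\rangle|\le\tfrac1m\ \ (r\ne r'),\quad
v^\ell_{1,r}=W^\ell u^\ell_{1,r},\quad v^\ell_{2,r}=\tilde W^\ell_ru^\ell_{2,r}.
\]
Then, for each labeling in the family, their average defect is at most $\theta/4$.
\end{lemma}

\subsection{Choosing a Branch}

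Choose $C_0$ so that all $L$ operator norms are at most $C_0$, except with probability $e^{-2N}$. By the triangle inequality, stability persists at time $n/N$ for each fixed $n$. It therefore persists at some time $\tau_*\to0$ with $N\tau_*\to\infty$. We can thus fix $a$ and $\mathsf s$, depending on $N$, with three properties:
\begin{itemize}
\item the empirical law of $a$ tends to $\mathcal N(0,1)$ in Wasserstein-2 distance;
\item the algorithm is stable at time $\tau_*$ conditionally on $a$ and $\mathsf s$;
\item the set $S$ of those $G$ for which $\mathcal E_N$ holds and all operator norms are at most $C_0$ has $\gamma(S)$ bounded below.
\end{itemize}

Let $f(G)=(h^0,\dots,h^L)$ be the activations at the algorithm's output, with $|f|^2=\sum_\ell|h^\ell|^2$. On $S$ this map is bounded by a constant $R$, and it inherits stability from $x$. Since $\P(G,G^{[\tau_*]}\in S)\ge\gamma(S)^2$, condition \eqref{eq:start} holds with a constant $p_*$, for every $\eps$ and all large $N$. Lemma \ref{lem:tree} applies with $\Lambda=o(N)$.

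We choose parameters in the order $\eps,\theta,m,\delta,N$. Constants in $O(\cdot)$ may depend on $\eps$. Constants called $C$ do not.

Consider a path $G_0,\dots,G_k$ with $G_j\in S_j$. Write $f_j(G_j)=(h^\ell_j)_\ell$, let $W_j$ be the weights of $G_j$, and define the innovations $\tilde W_j$ by
\[
W_j=e^{-\tau_j}W_{j-1}+\sqrt{1-e^{-2\tau_j}}\,\tilde W_j .
\]
Step $j$ of the path defines the configuration
\[
u^\ell_{j1}=h^{\ell-1}_j-h^{\ell-1}_{j-1},\quad v^\ell_{j1}=W^\ell_{j-1}u^\ell_{j1},\qquad
u^\ell_{j2}=h^{\ell-1}_j,\quad v^\ell_{j2}=\tilde W^\ell_ju^\ell_{j2}.
\]
Let $\Part_j$ label each neuron by its coordinates in $a$, $h^\ell_i$ and $v^\ell_{ib}$ for $i\le j$, rounded to $\theta\mathbb Z$.

When the innovations have norm at most $C_0$, these are boundedly many vectors of bounded norm. Counting lattice points in a ball shows that only $e^{O(N)}$ labelings can arise. Each has $o(N)$ classes, because for every $M$ all but $O(N/M^2)$ neurons have their coordinates in $[-M,M]$. Take $m$ from Lemma \ref{lem:gordon} for this family.

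We claim that we can choose the path, with steps of length at most $\eps$, together with a $\Part_{j-1}$-coupling $(I,\Gamma_j)$ for each $j$, so that:
\begin{enumerate}
\item[(P1)] The innovations have norm at most $C_0$. For step $j$, the coupling makes the maximum in \eqref{eq:defect} $O(\theta)$. The law of $\Gamma_j$ given $I$ depends only on the $\Part_j$-class of $I$.
\item[(P2)] The vectors $h^\ell_j-h^\ell_{j-1}$ and $v^\ell_{j1}$ have inner product at most $\theta$ in absolute value with every earlier vector of their layer. The earlier vectors are $h^\ell_i$, $v^\ell_{ib}$ and the four components of $\E[\Gamma_i\mid I=\cdot\,]$, for $i<j$.
\end{enumerate}

To see this, run the chain $K_1,\dots,K_k$ from $\gamma(\cdot\mid S_0)$. At level $j$, draw $m$ further independent children from $K_j(G_{j-1},\cdot)$. Call the level bad if the conclusion of Lemma \ref{lem:gordon} fails for $W_{j-1}$ and these children's innovations, or if one of those innovations has norm above $C_0$. By Lemma \ref{lem:tree}(i), some level is bad with probability at most $2ke^{(k+m)\Lambda-N}=o(1)$. Let $\pi_j(G)$ be the probability that a level after $j$ is bad, given $G_j=G$. Choose $G_0$ with $\pi_0(G_0)=o(1)$.

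Suppose the choices up to $j-1$ have been made, with $\pi_{j-1}(G_{j-1})=o(1)$. By Lemma \ref{lem:tree}(ii), the steps of $m$ children are as orthogonal as Lemma \ref{lem:gordon} requires, except with probability $2Lm^2\delta$. So a single child has defect above $\theta$, or too large an innovation, with probability at most $\frac14+2Lm^2\delta+o(1)$. It has $\pi_j>4\pi_{j-1}$ with probability at most $\frac14$. Finally, (P2) asks the step to be nearly orthogonal to boundedly many given vectors of bounded norm; for $v^\ell_{j1}$, move $W^\ell_{j-1}$ across the inner product. This fails with probability $O(\delta)$.

For small $\delta$, some child passes all these tests. Take it as $G_j$, take a nearly optimal coupling, and average the conditional law of $\Gamma_j$ over each $\Part_j$-class. The result is still a $\Part_{j-1}$-coupling, because $\Part_j$ refines $\Part_{j-1}$. The terms of \eqref{eq:defect} change by $O(\theta)$, because the configuration is constant on classes up to $O(\theta)$. This proves the claim.

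\subsection{Reading Off the Zipper}

The path is now fixed. In each layer take $I$ uniform, and draw $\Gamma_1,\dots,\Gamma_k$ independently given $I$. In layer $L$ draw in the same way a variable $A\sim\mathcal N(0,1)$ with $\|A-a(I)\|=O(\theta)$, whose conditional law depends only on the $\Part_0$-class. Let $\G_j$ be generated by the $\Part_j$-class of $I$, by $A$, and by $\Gamma_1,\dots,\Gamma_j$.

Given the $\Part_{j-1}$-class, the variables $A,\Gamma_1,\dots,\Gamma_{j-1}$ are independent of $(I,\Gamma_j)$. Hence $\Gamma_j$ is independent of $\G_{j-1}$. Also, $h^\ell_j(I)$ and $v^\ell_{jb}(I)$ are within $\theta$ of $\G_j$-measurable variables.

Let $X^\ell=h^\ell_k(I)$ and $Z^\ell=z^\ell(I)$ be the true values in the network $G_k$. Fix $\ell$ and drop the layer index. Below, $h$, $u$, $X$ and $\hat g$ belong to layer $\ell-1$, while $z$, $v$, $\xi$, $Y$ and $g$ belong to layer $\ell$. Put
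\[
p_j=\exp\Big(-2\sum_{i>j}\tau_i\Big),\qquad \rho_{j1}=\sqrt{p_{j-1}},\qquad \rho_{j2}=\sqrt{p_j-p_{j-1}} .
\]
Then $p_k=1$ and $\sqrt{p_0}\le\eps$, and $\sqrt{p_j}\,W_j=\rho_{j1}W_{j-1}+\rho_{j2}\tilde W_j$. Telescoping $\sqrt{p_j}\,W_jh_j$ gives
\[
z=\sqrt{p_0}\,W_0h_0+\sum_{j,b}\rho_{jb}v_{jb}.
\]
We define
\[
\xi=\sum_{j,b}\rho_{jb}|u_{jb}|\,g_{jb},\qquad Y=Z-\xi,\qquad w_{jb}=\E[X\hat g_{jb}].
\]

\paragraph{The forward condition.}
By (P2), the steps $h_j-h_{j-1}$ are orthogonal to all earlier $h_i$ up to $\theta$. So step $j$ contributes $p_j|h_j|^2-p_{j-1}|h_{j-1}|^2+O(\theta)$ to the variance of $\xi$. For small $\theta$ this gives $\big|\|\xi\|^2-\|X\|^2\big|\le C\eps$. Since the steps have length at most $\eps$, it also gives
\begin{equation}\label{eq:fwd}
\|\xi-\E[\xi|\G_j]\|^2\ge|h_k|^2-|h_j|^2-O(\theta)\ge|h_k-h_{j-1}|^2-\eps^2-O(\theta)\ge\|X-\E[X|\G_{j-1}]\|^2-C\eps .
\end{equation}

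\paragraph{The backward condition.}
Split $h_k$ as $h_{j-1}+(h_j-h_{j-1})+(h_k-h_j)$. The first part has correlation $O(\theta)$ with $\hat g_{jb}$ by independence, and the last part by (P2). Hence, for both values of $b$,
\[
w_{jb}=\E[u_{jb}(I)\hat g_{jb}]+O(\theta),\qquad |w_{jb}|\le\eps+O(\theta).
\]
With $r_{jb}=v_{jb}(I)-|u_{jb}|g_{jb}$, property (P1) now gives $\chi_\ell\|r_{jb}\|^2\le w_{jb}^2+O(\theta)$.

Fix $s\ge0$, and let
\[
M_j=\sum_{s<i\le j}\sum_b\rho_{ib}r_{ib},\qquad \Sigma_j=\sum_{s<i\le j}\sum_b\|r_{ib}\|^2 .
\]
By (P2) and independence, $\E[r_{j1}M_{j-1}]=O(\theta)$. Induction on $j$ and Cauchy--Schwarz therefore give
\[
\|M_j\|\le\sqrt{p_{j-1}}\big(\Sigma_{j-1}+\|r_{j1}\|^2\big)^{1/2}+\sqrt{p_j-p_{j-1}}\,\|r_{j2}\|+O(\sqrt\theta)\le\sqrt{p_j\Sigma_j}+O(\sqrt\theta).
\]
The difference $Y-M_k$ is within $C\eps$ of a $\G_s$-measurable variable, and within $C\eps$ of zero when $s=0$. By Bessel's inequality, $\sum w_{jb}^2\le R^2$. So for small $\theta$,
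\begin{equation}\label{eq:bwd}
\chi_\ell\|Y\|^2\le\sum_{j,b}w_{jb}^2+C\eps,\qquad
\chi_\ell\|Y-\E[Y|\G_s]\|^2\le\sum_{j>s}\sum_bw_{jb}^2+C\eps .
\end{equation}

\paragraph{Continuous time.}
In each layer, let $B_j-B_{j-1}$ be the unit combination of $g_{j1},g_{j2}$ that appears in that layer's $\xi$. Let $\hat B_j-\hat B_{j-1}$ be the unit combination proportional to $\sum_bw_{jb}\hat g_{jb}$. Where a combination vanishes or is not defined, choose any unit combination. Interpolate with independent Brownian bridges. For $t<k$, let $\F_t$ be generated by $\G_{\lfloor t\rfloor}$ and the two paths up to time $t$. Let $\F_k$ contain everything.

Then $(B,\hat B)$ is an $(\F_t)$-Brownian motion, $\xi$ is a Wiener integral of $B$, and $\eta=\sum w_{jb}\hat g_{jb}$. For $j-1\le t<j$, use \eqref{eq:fwd}, use \eqref{eq:bwd} with $s=j-1$, and recall that $\sum_bw_{jb}^2\le C\eps$. We find that \eqref{F} and \eqref{B} hold up to an additive error $C\eps$.

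\subsection{Removing the Errors}

Since $G_k\in S$, the following lemma completes the proof of Proposition \ref{prop:hard}, and with it that of Theorem \ref{thm:main}.

\begin{lemma}
Suppose \eqref{F} and \eqref{B} hold up to an additive error $\eps$, and $\|X^0\|\le R$. Then there is a causal zipper with the same $X^0$ and $A$, whose $Z^\ell$ differ from the given ones by $o(1)$ in $L^2$. The error is uniform as $\eps\to0$.
\end{lemma}

\begin{proof}
The conditions bound all norms in terms of $R$. Continue the Brownian motions independently up to time $T+L$, and treat the layers in increasing order. Suppose $X=X^{\ell-1}$ has been changed by $o(1)$ and is $\F_{T+\ell-1}$-measurable. With $\eta=\eta^{\ell-1}$ recomputed, the conditions on $\xi=\xi^\ell$ and $Y=Y^\ell$ still hold up to some $\eps'=o(1)$.

We have $\|\xi_t\|^2\le\|X_t\|^2+2\eps'$. Choose $t_0$ with $\|\xi_{t_0}\|^2=\min(2\eps',\|\xi\|^2)$, and put
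\[
\xi'=\xi-\xi_{t_0}+s\,(B_{T+\ell}-B_{T+\ell-1}),
\]
where $s^2\in[0,3\eps']$ is chosen so that $\|\xi'\|=\|X\|$. For $t\le T+\ell-1$ we have $\|\xi'_t\|^2=(\|\xi_t\|^2-2\eps')_+\le\|X_t\|^2$. For later $t$ we have $V_t(X)=0$. So \eqref{F} holds.

If $\|\eta\|^2\le\sqrt{\eps'}$, put $Y'=0$. Otherwise choose $t_1$ with $V_{t_1}(\eta)=\sqrt{\eps'}$, and put $Y'=(1+\sqrt{\eps'})^{-1/2}Y_{t_1}$. For $t\le t_1$ the prefactor absorbs the error, because $\eps'\le\sqrt{\eps'}\,V_t(\eta)$. For later $t$ we have $V_t(Y')=0$. So \eqref{B} holds.

Both changes are $o(1)$, and $\sigma(\xi'+Y')$ is $\F_{T+\ell}$-measurable. This closes the induction.
\end{proof}

\section{Deep Chaotic Networks}\label{sec:chaos}

In this section we prove Theorem \ref{thm:gap}. Constants depend only on $\sigma$. The key quantity is $V_t(Y)/V_t(\xi)$, which measures how much of a layer's remaining uncertainty the algorithm controls. At small scales a layer can barely increase this ratio. Chaos carries small scales to large ones, and at large scales the network forgets.

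\subsection{Signal Propagation}

The map $M(q)=\E\sigma(\sqrt q\,g)^2$ has positive derivative, and $M(q)/q$ has negative derivative and decreases from $\omega^2$ to $0$. So $q_*<1$ is well defined, and $\sqrt q\mapsto\sqrt{M(q)}$ is a contraction near $\sqrt{q_*}$. Consequently, if $\|X^0\|^2=q_*$ and the $\|Y^k\|$ are small for $k<\ell$, then
\begin{equation}\label{eq:norms}
\big|\|\xi^\ell\|^2-q_*\big|\le C\max_{k<\ell}\|Y^k\| .
\end{equation}

Let $\sigma_v(z)=\E\sigma(z+\sqrt v\,g)$. Since $\sigma'$ is positive definite, $\sup|\sigma_v'|=\E\sigma'(\sqrt v\,g)$. At $v=q_*$ this is below one, because the first Hermite coefficient carries only part of $M(q_*)=q_*$. Fix $0<\bar v<q_*$ with
\[
\vartheta:=\sup|\sigma'_{\bar v}|<1 .
\]

Let $c_n(q)$ be the normalized Hermite coefficients of $\sigma(\sqrt q\,\cdot)$, which vanish for even $n$. If $\|\xi\|^2=q$ and $V_t(\xi)=v$, then
\[
V_t(\sigma(\xi))=\Psi_q(v):=\sum_nc_n(q)^2\big(1-(1-v/q)^n\big).
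\]
This function is increasing and strictly concave in $v$, and $\Psi_{q_*}$ fixes both $0$ and $q_*$. Hence there are $\lambda>1$ and a neighborhood $J\subset(\bar v,1)$ of $q_*$ such that
\begin{equation}\label{eq:expand}
\Psi_q(v)\ge\lambda^2\min(v,\bar v)\qquad(q\in J,\ 0\le v\le q).
\end{equation}
In particular, $\E\sigma'(\sqrt q\,g)^2=\Psi_q'(0)\ge\lambda^2$.

\subsection{Depth Does Not Add Control}

\begin{lemma}\label{lem:layer}
There is $\beta_0\in(0,\bar v)$ with the following property. Consider a hidden layer with $\|\xi\|^2\in J$ and $\|Y\|^2\le\beta_0$. Fix $t$, put $v=V_t(\xi)$ and $b=V_t(Y)$, and assume $b\le\beta_0v/\bar v$. Then
\begin{equation}\label{eq:grow}
V_t(X)\ge\lambda\min(v,\bar v).
\end{equation}
If also $0<v\le\bar v$, then
\begin{equation}\label{eq:ratio}
V_t(\eta)\le\big(1+Cv^{1/16}\big)\,\frac bv\,V_t(X).
\end{equation}
\end{lemma}

\begin{proof}
Write $Z=Z_t+\sqrt v\,g+r$, where $\sqrt v\,g=\xi-\xi_t$ and $r=Y-Y_t$. Removing $r$ changes $\sqrt{V_t(X)}$ by at most $\omega\sqrt b$. By the Gaussian Poincar\'e inequality in $g$, replacing $Z_t$ by $\xi_t$ changes it by at most a further $C\sqrt{v\beta_0}$. So \eqref{eq:grow} follows from \eqref{eq:expand} when $\beta_0$ is small.

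For \eqref{eq:ratio} we may assume $V_t(\eta)>0$. Let $\hat g$ be $\eta-\eta_t$ scaled to unit variance, and let $\E_t$ denote conditioning on $\F_t$. Define the planar vector $\mathbf m=(m_1,m_2)=\E_t[X(g,\hat g)]$, and write $|\cdot|_2$ for Euclidean length. Then
\[
\E m_2=\sqrt{V_t(\eta)},\qquad \E|\mathbf m|_2^2\le V_t(X).
\]
Write $X=\sigma(Z_t+\sqrt v\,g)+D'r$, where $D'$ is a difference quotient of $\sigma$. Put $D=\E_t\sigma'(Z_t+\sqrt v\,g)$ and $\mathfrak b=\E_tr^2$. Gaussian integration by parts gives
\[
\mathbf m=(\sqrt v\,D,0)+\mathbf e,\qquad \mathbf e=\E_t[D'r\,(g,\hat g)].
\]
Taking the cross product with $\mathbf m$ yields
\begin{equation}\label{eq:cross}
\sqrt v\,|D|\,|m_2|\le|\mathbf m|_2\,|\mathbf e|_2 .
\end{equation}

We always have $|m_2|\le|\mathbf e|_2\le\omega\sqrt{\mathfrak b}$. The event $\{\mathfrak b>\sqrt v\}$ has probability at most $\sqrt v$, so it contributes at most $\omega v^{1/4}\sqrt b$ to $\E m_2$.

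Off this event, the bound $|D'-D|\le C\min\big(1,\sqrt v(1+|g|)+|r|\big)$ gives $\E_t|D'-D|^4\le C\sqrt v$. By H\"older's inequality,
\[
|\mathbf e|_2\le(|D|+Cv^{1/8})\sqrt{\mathfrak b}.
\]
If $|D|<v^{1/16}$, then $|m_2|\le Cv^{1/16}\sqrt{\mathfrak b}$. Otherwise \eqref{eq:cross} gives $|m_2|\le(1+Cv^{1/16})|\mathbf m|_2\sqrt{\mathfrak b/v}$. Taking expectations,
\[
\sqrt{V_t(\eta)}\le(1+Cv^{1/16})\sqrt{V_t(X)\,b/v}+Cv^{1/16}\sqrt b .
\]
Since $V_t(X)\ge v$ by \eqref{eq:grow}, this proves \eqref{eq:ratio}.
\end{proof}

We now prove $\ealg(q_*)\le C\sqrt\alpha$. As $|\sigma|\le1$, we may assume that $\alpha$ is small. Here $\chi_1=1/\alpha$, and all other $\chi_\ell$ equal $1$. Take any causal zipper with $\|X^0\|^2=q_*$. We show by induction that $\|Y^\ell\|^2\le K\alpha$ for a large constant $K$. For $\ell=1$ this follows from \eqref{B}.

Assume the bound up to layer $\ell$. By \eqref{eq:norms}, $\|\xi^k\|^2\in J$ for $k\le\ell$. Choose $t$ with $V_t(\xi^\ell)=\bar v$, and put $v_k=V_t(\xi^k)$ and $b_k=V_t(Y^k)$. Conditions \eqref{F} and \eqref{B} give
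\[
b_1\le\alpha v_1,\qquad v_{k+1}\ge V_t(X^k),\qquad b_{k+1}\le V_t(\eta^k).
\]
If $v_k\ge\bar v$, then Lemma \ref{lem:layer} applies automatically and gives $v_{k+1}\ge\lambda\bar v$. As $v_\ell=\bar v$, we must have $v_k<\bar v$ for all $k<\ell$.

A second induction, on $k\le\ell$, now shows that $v_{i+1}\ge\lambda v_i$ for $i<k$, and that
\[
b_k\le\alpha v_k\prod_{i<k}\big(1+Cv_i^{1/16}\big)\le C_1\alpha v_k,\qquad C_1=\prod_{n\ge0}\big(1+C\lambda^{-n/16}\big).
\]
Indeed, $C_1\alpha\le\beta_0$, so Lemma \ref{lem:layer} applies at each step. If $v_k=0$, then $X^k$ is $\F_t$-measurable and $b_{k+1}=0$. We conclude that $b_\ell\le C_1\alpha$, where $C_1$ does not depend on $K$.

Let $\zeta$ be a Wiener integral of $\hat B$ with unit variance, or let $\zeta=-A$ if $\ell=L$. Then $\zeta$ is independent of $B$, and $\xi^\ell-\xi^\ell_t$ is independent of $(\F_t,\zeta)$. Therefore
\[
\E[X^\ell\zeta]\le\omega\sqrt{b_\ell}+\E\Big[\big(\sigma_{\bar v}(\xi^\ell_t+Y^\ell_t)-\sigma_{\bar v}(\xi^\ell_t)\big)\zeta\Big]\le\big(\omega\sqrt{C_1}+\vartheta\sqrt K\big)\sqrt\alpha\le\sqrt{K\alpha}
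\]
for large $K$. When $\ell<L$ this gives $\|Y^{\ell+1}\|^2\le\|\eta^\ell\|^2\le K\alpha$, which closes the induction. When $\ell=L$ it gives $-\E[AX^L]\le\sqrt{K\alpha}$.

\subsection{Depth Does Not Destroy Control}

For the matching lower bound we build a zipper in which \eqref{eq:ratio} is nearly an equality. Let $T=L+1$. In each layer, let $(g,\hat g)$ be the increment of $(B,\hat B)$ over $[L,L+1]$. We carry two small parameters $v_\ell$ and $\kappa_\ell$ through the network. Start from
\[
X^0=\sqrt{q_*-v_1}+\sqrt{v_1}\,\hat g,\qquad \kappa_1=\kappa_*\alpha,
\]
where $\kappa_*$ is a small constant. In layer $\ell$, with $q=\|X^{\ell-1}\|^2$, $v=v_\ell$ and $\kappa=\kappa_\ell$, put
\[
\xi=\xi_\circ+\sqrt v\,g,\qquad \xi_\circ=\sqrt{q-v}\,(B_\ell-B_{\ell-1}),\qquad D=\sigma'(\xi_\circ).
\]
For $\ell<L$, let $\phi=\arctan(sD)$, where $s>0$ is fixed by $\E\sin^2\phi=\kappa$. Define
\[
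Y=\sqrt v\,\sin\phi\,(\hat g\cos\phi-g\sin\phi),\quad\text{so that}\quad
Z=\xi_\circ+\sqrt v\,\cos\phi\,(g\cos\phi+\hat g\sin\phi).
\]
Integration by parts shows that $\eta=w\hat g$, with $w=\sqrt v\,\E[\sin\phi\cos\phi\,\sigma'(Z)]$. Set
\[
v_{\ell+1}=v\,\|\cos\phi\,\sigma'(Z)\|^2,\qquad \kappa_{\ell+1}=w^2/v_{\ell+1}.
\]
In the last layer take $Y^L=-\sqrt{\kappa_Lv_L}\,\operatorname{sgn}(AD)$.

This is a causal zipper. To check it, let $d_t=\min(1,T-t)$. For $t\le\ell$ nothing of $\xi^{\ell+1}$ has been revealed. For $t\ge\ell$ the Poincar\'e inequality gives $V_t(X^\ell)\le d_tv_{\ell+1}\le V_t(\xi^{\ell+1})$. So \eqref{F} holds. Also $\|Y^\ell\|^2=\kappa_\ell v_\ell$ and $V_t(Y^\ell)\le d_t\kappa_\ell v_\ell\le V_t(\eta^{\ell-1})/\chi_\ell$, which gives \eqref{B}.

By Cauchy--Schwarz, $\kappa_{\ell+1}\le\kappa_\ell$. While the $v_\ell$ are small, \eqref{eq:norms} and \eqref{eq:expand} give $q\in J$ and $\lambda v_\ell\le v_{\ell+1}\le\omega^2v_\ell$. So $\cos\phi\,\sigma'(Z)$ has norm at least one. It lies within $C\sqrt v$ of $D\cos\phi$, which is a multiple of $\sin\phi$. Hence
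\[
\kappa_{\ell+1}\ge(1-Cv_\ell)\,\kappa_\ell .
\]

Fix a small constant $v_\circ$. The construction is valid and continuous in $v_1$ as long as all $v_\ell\le2v_\circ$. Moreover $v_L\ge v_1$, and $v_L\to0$ as $v_1\to0$. So we can choose $v_1$ with $v_L=v_\circ$. The $v_\ell$ grow geometrically, which gives $\kappa_L\ge\kappa_1/2$ whatever the depth. Finally,
\[
-\E[AX^L]=-\E\big[A\big(\sigma(\xi+Y^L)-\sigma(\xi)\big)\big]\ge\sqrt{\kappa_Lv_\circ}\;\E|A|\,\big(\E|D|-C\sqrt{v_\circ}\big)\ge c\sqrt\alpha .
\]

\subsection{The True Ground State}

Given the hidden weights, $H$ is a Gaussian process with variance at most $N$ and metric $\sqrt N\,|h^L(x)-h^L(x')|$. Its minimum is within $o(N)$ of its conditional mean with high probability.

With high probability, $x\mapsto h^L(x)$ is $(3\omega)^L$-Lipschitz. The image of the sphere has diameter at most $2$, and it is covered by $(1+2(3\omega)^L/r)^{N_0}$ balls of radius $r$. Dudley's inequality bounds the mean of $-\min H$ by $C\sqrt{NLN_0}$. Also $|H|\le\sum|a_i|$. This proves the upper bound.

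For the lower bound we follow pairs of inputs. Let $h,h'$ have squared norms in a small interval $J'\subset J$ around $q_*$. Put $d=|h-h'|$, $\rho=\big||h|-|h'|\big|$ and $\bar d=\sqrt{2\bar v}$. Let $d_+$ and $\rho_+$ be the corresponding values one layer later.

First replace averages over neurons by expectations. If $\rho=0$, then $d_+^2=2\Psi_q(d^2/2)$ for nonnegative correlation. For negative correlation $d_+$ is larger than at zero correlation, because $\sigma$ is odd. Rescaling $h'$ and using \eqref{eq:expand}, we get in general
\[
d_+\ge\lambda\min(d,\bar d)-C_2\rho,\qquad \rho_+\le\vartheta_1\rho,
\]
where $\vartheta_1<1$ comes from the contraction of norms. Now return to finite $N$. By Bernstein's inequality, for each $\eps>0$ both bounds hold up to $\eps d$, and the squared norms remain in $J'$, except with probability $Ce^{-c_1N}$. Here $c_1>0$ does not depend on $d$, since the differences being averaged scale with $d$.

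Let $\Phi=d-C_3\rho$, where $C_3=C_2/(1-\vartheta_1)$. For small $\eps$ and $J'$,
\[
\Phi_+\ge\sqrt\lambda\min(d,\bar d)-C_3\rho\ge\min\big(\sqrt\lambda\,\Phi,\ \bar d\big).
\]
For large $N$, the input sphere contains at least $\lambda^{LN_0/3}$ points at mutual distances at least $\frac14\sqrt{q_*}\lambda^{-L/2}$. Keep $\lceil e^{sN}\rceil$ of them, where $s=c_2\min(1,\alpha L)$ and $c_2<c_1/2$ is small. A union bound over pairs and layers shows that, with high probability, their images in layer $L$ are at mutual distances at least $\min(\frac14\sqrt{q_*},\bar d)$. Sudakov's minoration gives $-\min H\ge cN\sqrt s$. This completes the proof of Theorem \ref{thm:gap}.\qed

\section{Conclusion}

The states into which a stable algorithm can drive a deep random network are described by one neuron per layer and a shared clock. In chaotic $\tanh$ and $\sin$ networks, the reachable energy per neuron is set, up to constants, by the ratio of input dimension to width. When that ratio is small and the network is deep, what stable feature maximization returns is far from the true extremum.

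Our hardness statements concern stable algorithms and say nothing about others. Theorem \ref{thm:gap} gives a gap only when $L$ and $1/\alpha$ both exceed a constant. Whether a given shallow or square architecture has one depends on the exact value of \eqref{eq:ealg}, which it would be interesting to compute numerically. It is also natural to ask how the causal zipper changes after training.

\appendix

\section{Producing the Steps}\label{app:tree}

In this appendix we prove Lemma \ref{lem:tree}. Call the law of a pair $(G,G')$ a \emph{link} of time $\tau$ and cost $\Lambda$ if both marginals are at most $e^\Lambda\gamma$, and both conditional laws are almost surely at most $e^\Lambda P_\tau$. We need two operations.

\subsection{Pruning and Shrinking}

\emph{Pruning.} Suppose an event $E$ has probability at least $\kappa$ under a link. Then conditioning on a suitable subset of $E$ gives a link of the same time and cost $\Lambda+\log(4/\kappa)$.

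This is the usual passage to a subgraph of large minimum degree. Put $E_0=E$. Obtain $E_{n+1}$ from $E_n$ by deleting the pairs with $\P(E_n|G)<\kappa/4$ or $\P(E_n|G')<\kappa/4$. Each value of $G$ or $G'$ is deleted at most once, so the total mass lost is at most $\kappa/2$. On $E_\infty=\bigcap E_n$, both conditional probabilities of $E_\infty$ are at least $\kappa/4$. Condition on $E_\infty$.

\emph{Shrinking.} Let $\nu$ be a probability measure on a closed ball of radius $\eps$. If some closed ball whose squared radius is smaller by $\delta^2$ has mass at least $\delta$, condition on that ball and repeat. The process stops at a ball with center $c$ and radius $\varrho\le\eps$. The final measure $\nu'$ is $\nu$ conditioned on a set of mass at least $\kappa:=\delta^{1/\delta^2}$.

For a unit vector $e$, the cap $\{\langle w-c,e\rangle>\delta\}$ of the final ball is empty or lies in the ball of squared radius $\varrho^2-\delta^2$ around $c+\delta e$. Hence
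\begin{equation}\label{eq:caps}
\nu'\big(|\langle w-c,e\rangle|>\delta\big)\le2\delta,\qquad \nu'\big(|w-c|^2\le\varrho^2-\delta^2\big)\le\delta .
\end{equation}
Take $e$ parallel to $c$. On a set of positive mass we get $|w|^2\ge|c|^2-2\delta|c|+\varrho^2-\delta^2$. If $|w|\le R$ almost surely, $\varrho>\eps/2$, and $\delta$ is small in terms of $R$ and $\eps$, it follows that
\begin{equation}\label{eq:drop}
|c|^2\le\operatorname{ess\,sup}|w|^2-\eps^2/5 .
\end{equation}

\subsection{The Construction}

We maintain a link on $S\times S$ and a \emph{current map} $\varphi$, such that given $G$ the point $\varphi(G')$ lies in a ball of radius $\eps$. To start, prune $(G,G^{[\tau_*]})$ to the event in \eqref{eq:start}, and take $\varphi=f$.

At each stage, apply shrinking to the law of $\varphi(G')$ given $G$. This gives a center $c(G)$, a radius $\varrho(G)$, and a conditioned law $K(G,\cdot)\le\kappa^{-1}e^\Lambda P_\tau(G,\cdot)$ for $G'$. By measurable selection, these are measurable in $G$ off a null set. Then take the first of the following actions that applies.
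\begin{enumerate}
\item \emph{Stop}, if $\tau\ge1/\eps$. Record $(K,c,\tau)$.
\item \emph{Double}, if $\P(\varrho\le\eps/2)\ge\frac12$. Take two conditionally independent copies $G',G''$ given $G$. They form a link of time $2\tau$ and cost $2\Lambda$. The event $|\varphi(G')-\varphi(G'')|\le\eps$ has probability at least $\kappa^2/2$. Prune to this event, and keep $\varphi$.
\item \emph{Branch}, otherwise. Record $(K,c,\tau)$ on $\{\varrho>\eps/2\}$. The event $\{\varrho(G)>\eps/2,\ |\varphi(G')-c(G)|\le\eps\}$ has probability at least $\kappa/2$. Prune to this event, exchange $G$ and $G'$, and make $c$ the current map.
\end{enumerate}

By \eqref{eq:drop}, there are at most $5R^2/\eps^2$ branchings. So the process stops, and it does so with $\tau\le2/\eps$. Each action raises $\Lambda/\tau$ by at most a constant times $1/\tau$. The doublings contribute a geometric series and the branchings are bounded in number, so all costs are $O(1/\tau_*)$.

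Read in reverse order, the records are the triples $(K_j,f_{j-1},\tau_j)$, and $S_{j-1}$ is the domain of the record. We set $S_k=S$. Between two records, the law of $G'$ only changes absolutely continuously. So after discarding null sets, $K_j$ maps $S_{j-1}$ into $S_j$. The set $S_0$ carries a marginal of the last link, which gives the bound on $\gamma(S_0)$. Property (ii) is \eqref{eq:caps}.\qed

\section{Attaching the Gaussians}\label{app:gordon}

In this appendix we prove Lemma \ref{lem:gordon}. We use Gordon's inequality in the following form. Let $W$ be an $n'\times n$ matrix with iid $\mathcal N(0,1/n)$ entries, and let $\mathcal T\subset\R^n\times\R^{n'}$ be compact. Let $\mathbf g\in\R^{n'}$ and $\hat{\mathbf g}\in\R^n$ be independent standard Gaussian vectors. Then
\begin{equation}\label{eq:gordon}
\P\big(\exists(u,v)\in\mathcal T:Wu=v\big)\le2\,\P\Big(\exists(u,v)\in\mathcal T:\sqrt{n'/n}\,\big|v-|u|\mathbf g\big|\le\langle u,\hat{\mathbf g}\rangle\Big).
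\end{equation}
This is the min--max comparison of \cite{Gor} for the processes $y\cdot(Wu-v)+\zeta|u|$ and $y\cdot(|u|\mathbf g-v)-\hat{\mathbf g}\cdot u/\sqrt n$. The minimum is over $\mathcal T$, the maximum is over Euclidean unit vectors $y$, and $\zeta\sim\mathcal N(0,1)$ is independent. The factor $2$ comes from the event $\zeta\le0$.

\subsection{One Labeling and One Configuration}

Fix $\Part$. Let $\mathcal T$ be the compact set of configurations with $|u^\ell_b|\le R+1$, $|v^\ell_b|\le C_0(R+1)$ and $D_\Part\ge\theta/8$. Apply \eqref{eq:gordon} to the $2L$ independent matrices one at a time, conditioning on everything else. The probability that the matrices realize a configuration in $\mathcal T$ is then at most $4^L$ times the probability that some configuration in $\mathcal T$ satisfies
\begin{equation}\label{eq:aux}
\sqrt{N_\ell/N_{\ell-1}}\,\big|v^\ell_b-|u^\ell_b|\mathbf g^\ell_b\big|\le\langle u^\ell_b,\hat{\mathbf g}^{\ell-1}_b\rangle\qquad\text{for all }\ell,b .
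\end{equation}

These vectors attach four independent standard Gaussians $\Gamma(i)$ to each neuron $i$, after we add unused ones in layers $0$ and $L$. Consider the empirical law of $\Gamma(i)$ on a class of size $n$. Its mean squared Wasserstein-2 distance to the Gaussian law is bounded, and tends to zero as $n\to\infty$. There are $o(N)$ classes, so all but $o(N)$ neurons lie in classes of diverging size.

Couple optimally within each class. With probability $1-o(1)$ this gives a $\Part$-coupling with $\|\Gamma-\Gamma(I)\|=o(1)$. On that event, every bounded solution of \eqref{eq:aux} has defect $o(1)$, and so lies outside $\mathcal T$. Thus, with probability $1-o(1)$ uniformly in $\Part$, every realized configuration with $|u^\ell_b|\le R+1$ has defect below $\theta/8$.

\subsection{All Labelings}

Let $F_\Part$ be the supremum of the average defect over the $m$-tuples allowed in the lemma. For fixed $m$ and large $N$, the previous step shows that the median of $F_\Part$ is at most $\theta/8$.

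The Gram matrix of $u^\ell_{1,1},\dots,u^\ell_{1,m}$ has norm at most $(R+1)^2+1$, and each $\tilde W_r$ enters only one configuration. So moving the underlying standard Gaussian vector by Euclidean distance $d$ changes the $v$'s by
\[
\sum_{r,\ell,b}|\Delta v^\ell_{b,r}|^2\le Cd^2/N,
\]
with $C$ independent of $m$. By Cauchy--Schwarz, $F_\Part$ is $C/\sqrt{mN}$-Lipschitz. Gaussian concentration gives $\P(F_\Part>\theta/4)\le e^{-cm\theta^2N}$. For large $m$, a union bound over the $e^{O(N)}$ labelings proves the lemma.\qed

\end{document}
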